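# An Integrating Factor for Diagonal Linear Networks: Short Proofs of When SGD Follows Lasso

Claude

*Autonomous unpublished manuscript*

## Abstract

A recent theorem shows that averaged stochastic gradient descent (SGD) on a diagonal linear network recovers a monotone signed-Lasso path when the step size and initialization vanish, at unrelated rates. We give a shorter proof. Dividing each squared factor by the exponential of its accumulated mean drift leaves the square of a positive supermartingale. Ville's inequality controls this quotient, and one scalar inequality turns that control into path recovery. The argument needs no bound on channel size, no mesh-complementarity estimate, and no Freedman inequality. For stochastic gradient flow (SGF), it removes two of the three stochastic hypotheses in the known recovery criterion. Integrating factors also give direct proofs of the sharp diagonal rate and of the weighted-Lasso limits at fixed noise. We recover the original finite-initialization bounds with their constants.

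## 1 Introduction

The running average of an unpenalized network can solve a penalized problem at every time. Let the predictor $\beta=u\odot v$ start at scale $\alpha$, and put $L=\log(1/\alpha)$. Berthier (2025) showed that, for gradient flow on a quadratic loss,

$$\overline\beta(s)=\frac{2}{sL}\int_0^{sL/2}\beta_t\,dt$$

asymptotically solves Lasso at penalty $1/s$, provided the scaled Lasso path is monotone. Anonymous (2026), cited below as LAC, developed the stochastic theory. We take its main theorem to be Lasso recovery by actual signed SGD (LAC Corollary 6.2). We also reprove its three companion theorems (LAC Theorems 4.1, 5.1, and 5.3).

LAC takes logarithms to obtain perturbed Karush–Kuhn–Tucker (KKT) conditions. It then estimates complementarity, dual feasibility, noise, and interpolation error separately. The last three estimates involve the size of the trajectory.

We show that this separation is unnecessary. Each squared factor has the exact form $q=Ye^{-L\lambda}$, where $\lambda$ is the Lasso slack of the averaged predictor. The error grows through $\lambda(q-\nu)$, where $\nu\ge0$ is the velocity of the monotone Lasso path. A large $q$ forces $\lambda<0$, and then this product is negative. Only $Y$ needs to be controlled, and $\sqrt Y$ is a supermartingale.

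**Contributions.**

1. **Fixed noise.** Two-sided pathwise bounds give both weighted-Lasso limits. They replace the hitting-time, passage, and settling arguments of LAC.
2. **Weak noise.** The diagonal rate follows by integrating one equation. For correlated designs with a monotone path, nonexplosion and a vanishing future-active clock suffice.
3. **Signed SGD.** The main theorem follows from Proposition 3.1 and Ville's inequality. Its entire proof is Appendices A and C, which replace LAC Lemmas 6.1, A.7, C.1, C.2 and Theorem A.8.

**Scope.** No result of LAC is assumed. Beyond the Lasso KKT conditions, Itô's formula, Doob's $L^2$ inequality, and the strong law, we use *Ville's inequality*: a nonnegative supermartingale $X$ with $X_0=1$, in discrete time or with continuous paths, satisfies $\mathbb P(\sup X\ge x)\le1/x$ (Ville, 1939). We do not revisit the supplementary results of LAC on correlated clock limits and tail covers.

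## 2 Related work

**Averaged paths and Lasso.** Osher et al. (2016, Theorem 3.1) identify the time average of an incremental inverse scale space flow with Lasso. Berthier (2025) connects diagonal networks to Lasso through complementarity problems, after proving a uniform bound on the trajectory. Berthier & Pillaud-Vivien (2026) derive inverse scale space limits from the convergence theory of subgradient flows. The dynamics in these works are deterministic. LAC contains the only earlier proofs we know of the stochastic statements below.

**Energy comparisons.** Differentiating the squared distance between two solutions is classical for monotone evolutions and reflected equations (Brézis, 1973; Tanaka, 1979). So is exploiting the sign of a penalty term (Menaldi, 1983). Our opening step (A.1) is also the opening step of LAC's comparison. The simplification lies in how its right side is bounded.

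**Multiplicative noise and finite steps.** The quotient $Y$ is a relative of the effective initializations of Pesme et al. (2021) and Even et al. (2023). The signed rotation and product identity are known and are used in LAC, from which we also take the future-active clock and the log-odds transform. Exponential and product supermartingales are standard tools for time-uniform bounds (Howard et al., 2020). The logistic integrating factor is classical, and LAC uses it for a constant-noise example.

## 3 Setup and the integrating-factor comparison

**Loss and dynamics.** The loss has gradient $g(\beta)=H\beta-r$ on $\mathbb R^d$, with $H\succ0$. Write $\|x\|_H^2=x^\top Hx$, $\kappa_H=\max_i\sqrt{H_{ii}}$, and $x_\pm=\max(\pm x,0)$. Fix $0<s_0<S$, and let $\alpha,\rho\in(0,1)$.

*Positive SGF* with noise $\delta>0$ and gradient covariance $\Sigma(\beta)$ is

$$\beta_i=u_i^2,\qquad du_i=u_i\{-g_i(\beta)\,dt+dm_i\},\qquad dm=\sqrt\delta\,\Sigma(\beta)^{1/2}dB, \tag{3.1}$$

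where $B$ is a Brownian motion. Put $V_i=\Sigma_{ii}$. There are $d$ *channels* $c=(i,\sigma)$, all with $\sigma=1$, and we set $q_c(s)=\beta_{sL/2,\,i}$.

*Signed SGD* with step $\eta>0$ is

$$\beta_k=u_k\odot v_k,\qquad u_{k+1}=u_k-\eta v_k\odot G_k,\qquad v_{k+1}=v_k-\eta u_k\odot G_k,$$

where $G_k$ is $\mathcal F_{k+1}$-measurable and $\mathbb E[G_k\mid\mathcal F_k]=g(\beta_k)$. There are $2d$ channels $c=(i,\sigma)$, with $\sigma=\pm1$. The squares $q_{c,k}=(u_{k,i}+\sigma v_{k,i})^2/4$ satisfy

$$q_{c,k+1}=q_{c,k}(1-\sigma\eta G_{k,i})^2. \tag{3.2}$$

Put $h=2\eta/L$, $N=\lceil S/h\rceil$, and $q_c(s)=q_{c,\lfloor s/h\rfloor}$.

**Initialization and averaging.** In both models, $q_c(0)=\alpha a_c$ with fixed $a_c>0$. The rescaled predictor, its integral, and its average are

$$b_i=\sum_\sigma\sigma q_{(i,\sigma)},\qquad z(s)=\int_0^sb,\qquad\overline\beta(s)=z(s)/s.$$

For SGD, $\overline\beta(kh)=k^{-1}\sum_{j<k}\beta_j$.

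**The comparator.** Let $x_s$ minimize

$$\mathcal G_s(x)=\tfrac12\|x\|_H^2-r^\top x+\|x\|_1/s$$

over $\mathbb R_+^d$ in the positive model and over $\mathbb R^d$ in the signed model. Set $y(s)=sx_s$, $y(0)=0$, and $y_c=(\sigma y_i)_+$. Define the slacks

$$\lambda_c=1+\sigma(Hz-sr)_i,\qquad\lambda_c^*=1+\sigma(Hy-sr)_i.$$

The KKT conditions read

$$\lambda_c^*\ge0,\qquad\lambda_c^*y_c=0. \tag{3.3}$$

The path $y$ is Lipschitz (Appendix A). For nonnegative functions $\Lambda=(\Lambda_c)$, put

$$\mathcal K_\Lambda(s)=\sum_c\int_0^s\Lambda_c\,(\dot y_c)_+,\qquad\mathcal V^\downarrow(s)=\sum_c\int_0^s(\dot y_c)_-.$$

By *Lasso recovery* we mean that $\|\overline\beta(s)-x_s\|_H$ and $\mathcal G_s(\overline\beta(s))-\mathcal G_s(x_s)$ tend to zero in probability, uniformly on $[s_0,S]$, as $\alpha\downarrow0$. The first limit implies the second, because the functions $\mathcal G_s$, $s\ge s_0$, are uniformly Lipschitz on bounded sets.

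**Proposition 3.1 (Integrating-factor comparison).** *Let $q_c>0$ and $\Lambda_c\ge0$ be any integrable functions on $[0,S]$, and define $Y_c=q_ce^{L\lambda_c}$. Suppose that, for some $K>0$ and every channel,*

$$K^{-1}e^{-L\Lambda_c}\le Y_c\le K\quad\text{almost everywhere}. \tag{3.4}$$

*Then, for all $s\le S$ and a constant $C=C(H,r,S)$,*

$$\boxed{\ \|z(s)-y(s)\|_H\le\Big\{2\mathcal K_\Lambda(s)+\frac{CK}{L}\Big\}^{1/2}+2\kappa_H\mathcal V^\downarrow(s).\ } \tag{3.5}$$

**Why this quotient?** Since $g$ is affine, $\lambda_c(s)=1+\sigma\int_0^sg_i(b)$. Multiplication by $e^{L\lambda_c}$ therefore cancels both the small initialization and the mean drift. Under gradient flow, $Y_c$ is the constant $a_c$. With noise, (3.4) permits it to decay by any factor $e^{-o(L)}$ at vanishing cost. This is why $\eta L$ and $\delta L$ need not be small.

The proof is in Appendix A. Below, $C$ may also depend on $(a_c)$, but never on $\alpha,\delta,\eta$, or $\rho$.

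## 4 Fixed noise and fixed steps: two weighted paths

Let $\mu_i>0$. The *axis sampler* independently selects coordinate $i$ with probability $p_i>0$ and returns the gradient $(\beta_i-\mu_i)e_i/p_i$. Thus $H=I$, $r=\mu$, and $V_i=\chi_i(\mu_i-\beta_i)^2$, where $\chi_i=(1-p_i)/p_i$. In this section SGD is balanced, meaning $u=v$. It multiplies the selected $\beta_i$ by $\{1+\eta(\mu_i-\beta_i)/p_i\}^2$.

**Theorem 4.1 (Weighted limits; LAC Theorem 4.1).** *Start from $\beta_{0,i}=\alpha a_i$. For SGF, fix $\delta$ with $\delta\chi_i\mu_i<2$ for all $i$. For balanced SGD, fix $\eta$ with $\eta\mu_i/p_i<1/2$ for all $i$. Set, respectively,*

$$\omega_i=\frac1{1-\delta\chi_i\mu_i/2},\qquad\omega_i=\frac{\eta\mu_i/p_i}{\log(1+\eta\mu_i/p_i)}.$$

*As $\alpha\downarrow0$,*

$$b_i(s)\to\mu_i\mathbf 1\{s>\omega_i/\mu_i\}\quad(s\ne\omega_i/\mu_i),\qquad\overline\beta_i(s)\to(\mu_i-\omega_i/s)_+\quad(s>0).$$

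*Convergence is in probability for SGF. For SGD driven by one sample stream it is almost sure, and the average of the first $\lfloor s/h\rfloor$ iterates has the same limit as $\overline\beta(s)$. The limiting average uniquely minimizes $\frac12\|x-\mu\|_2^2+s^{-1}\sum_i\omega_ix_i$ over $x\ge0$.*

Appendix B.1 compares each coordinate with its linearization at zero, whose growth rate determines $\omega_i$.

## 5 Weak noise without trajectory control

Assume that (3.1) is nonexplosive through time $SL/2$. Its variance clocks are $A_i(s)=\frac\delta2\int_0^sV_i(b)$. Put $\ell=\log(2d/\rho)$.

### 5.1 The diagonal rate

**Theorem 5.1 (Diagonal recovery; LAC Theorem 5.1).** *Suppose $H$ is diagonal, $r>0$, and almost surely $V_i(b(s))\le\bar V$ for all $i$ and $s\le S$. With probability at least $1-\rho$,*

$$\sup_{s_0\le s\le S}\|\overline\beta(s)-x_s\|_\infty\le C\Big\{\frac1L+\delta+\sqrt{\frac{\delta\ell}{L}}\Big\},$$

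*where $C$ depends also on $s_0$ and $\bar V$.*

### 5.2 The clock alone suffices

**Theorem 5.2 (Correlated recovery).** *For any $H\succ0$, with probability at least $1-\rho$, inequality (3.5) holds for all $s\le S$ with $\Lambda=2A$ and $K=C/\rho^2$. Hence Lasso recovery holds whenever $\mathcal V^\downarrow(S)=0$ and $\mathcal K_A(S)\to0$ in probability.*

The criterion (5.14) of LAC additionally requires tightness of $\|z(S)\|_1$ and a vanishing dual-feasibility defect $J_\alpha^+$. Theorem 5.2 needs neither. Both theorems are proved in Appendix B.2.

## 6 Signed SGD: one supermartingale per channel

**Theorem 6.1 (Signed comparison).** *Let $\tau$ be a stopping time such that, almost surely, $\eta\|G_k\|_\infty<1$ for $k<\tau\wedge N$. With probability at least $1-\rho-\mathbb P(\tau<N)$, inequality (3.5) holds for all $s\le S$ with $K=C/\rho^2$ and*

$$\Lambda_{(i,\sigma)}(s)=-\frac2L\sum_{j<\lfloor s/h\rfloor}\log(1-\eta^2G_{j,i}^2).$$

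**Corollary 6.2 (Main theorem; LAC Corollary 6.2).** *Let $\alpha\downarrow0$ and $\eta=\eta_\alpha\to0$. Suppose there are a fixed $G_*$ and stopping times $\tau=\tau_\alpha$ such that $\mathbb P(\tau<N)\to0$ and, almost surely, $\|G_k\|_\infty\le G_*$ for $k<\tau\wedge N$. If $\mathcal V^\downarrow(S)=0$, then Lasso recovery holds, and*

$$\sup_{s_0\le s\le S}\|\overline\beta(s)-x_s\|_H=O_{\mathbb P}\big(\sqrt{\eta+1/L}\big).$$

No relation between $\eta$ and $L$ is imposed. LAC also assumes bounds on the predictor, the conditional variance, and the step margin, which our proof does not use.

**One tail gives both bounds.** Ville's inequality bounds every $Y_c$ from above. The product of the two quotients of a coordinate is explicit, so an upper bound on one is a lower bound on the other. Appendix C gives the details.

## 7 Discussion and limitations

In the weak-noise results, probability is needed only to bound $Y$. The resulting inequality (3.5) contains no norm of the trajectory, even for nonmonotone paths. Its dependence on $1/\rho$ is polynomial, whereas LAC obtains logarithmic dependence with trajectory-dependent terms. So that nothing is lost, Appendix D derives the bounds of LAC Theorems 5.3 and A.8 with their original constants. Whether the SGF clock vanishes for every correlated row sampler is not settled here.

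## AI use statement

This paper was written by an AI system. The proofs have not been formally verified.

## A Proof of the comparison

*Proof of Proposition 3.1.* For increments between any two times, (3.3) gives

$$\langle H\Delta y-r\Delta s,\Delta y\rangle=\sum_c\Delta\lambda_c^*\,\Delta y_c\le0,$$

so $y$ is Lipschitz. Where $\lambda_c^*>0$, the nonnegative function $y_c$ is at its minimum $0$. Hence $\lambda_c^*\dot y_c=0$ almost everywhere.

Let $E=\frac12\|z-y\|_H^2$. Since $\lambda_c-\lambda_c^*=\sigma(H(z-y))_i$ and $\lambda_c^*q_c\ge0$, almost everywhere

$$\dot E=\sum_c(\lambda_c-\lambda_c^*)(q_c-\dot y_c)\le\sum_c\lambda_c(q_c-\dot y_c). \tag{A.1}$$

Fix a channel, drop its index, and put $\nu=(\dot y_c)_+$. We claim that

$$\lambda(q-\nu)\le\Lambda\nu+K(1+\nu^2)/L. \tag{A.2}$$

- If $\lambda\ge0$, the left side is at most $\lambda q\le K\lambda e^{-L\lambda}\le K/L$.
- If $\lambda<0$ and $q\ge\nu$, it is nonpositive.
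- If $\lambda<0$ and $q<\nu$, it is at most $|\lambda|\nu$. Here $e^{L|\lambda|}=q/Y\le K\nu e^{L\Lambda}$, so $|\lambda|\le\Lambda+K\nu/L$.

The remaining part of each summand in (A.1) is

$$\lambda_c(\dot y_c)_-=(\lambda_c-\lambda_c^*)(\dot y_c)_-\le\kappa_H\|z-y\|_H(\dot y_c)_-.$$

Put $D=\max_{[0,s]}\|z-y\|_H$ and $C=2\sum_c\int_0^S(1+\dot y_c^2)$. Integrating from $E(0)=0$ gives

$$D^2\le2\mathcal K_\Lambda(s)+CK/L+2\kappa_HD\,\mathcal V^\downarrow(s).$$

Solving this quadratic inequality proves (3.5). □

## B Proofs for the positive models

### B.1 The axis sampler

*Proof of Theorem 4.1.* Take $\alpha$ small enough that $\beta_0<\mu$ coordinatewise, and drop the coordinate index. Let $O=\beta/(\mu-\beta)$.

**SGF.** By (3.1), $d\beta=\beta\{2(\mu-\beta)+\delta\chi(\mu-\beta)^2\}dt+2\beta\,dm$. While $0<\beta<\mu$, Itô's formula gives

$$d\log O=(2\mu/\omega+\kappa\beta)\,dt+dW,\qquad\kappa=3\delta\chi\mu,$$

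where $dW=2\mu\,dm/(\mu-\beta)$ and $\langle W\rangle_t=4\delta\chi\mu^2t$. The drift and the variance rate are bounded, so $\log O$ cannot diverge in finite time. Thus no coordinate leaves $(0,\mu)$.

Put $P_t=O_0e^{2\mu t/\omega+W_t}$ and $I_t=\int_0^t\beta$, so that $O=Pe^{\kappa I}$. Since $\beta\le\mu O$, we have $-\frac d{dt}e^{-\kappa I}\le\kappa\mu P$. Therefore

$$1-\kappa\mu\int_0^tP\ \le\ \frac{P_t}{O_t}\ \le\ 1. \tag{B.1}$$

By Doob's inequality, $\log P_t=-L+2\mu t/\omega+O_{\mathbb P}(\sqrt L)$ uniformly for $t\le sL/2$. Evaluate (B.1) at $t=sL/2$. If $s>\omega/\mu$, then $O_t\ge P_t\to\infty$ in probability. If $s<\omega/\mu$, then $P_t$ and $\int_0^tP$ tend to zero in probability, and hence so does $O_t$. This is the limit of $b(s)$.

**SGD.** Now put $\kappa=\eta/p$. A selection sends $x\in(0,\mu)$ to $x'=x(1+\kappa\xi)^2$, where $\xi=\mu-x$, and

$$\mu-x'=\xi\{1-\kappa x(2+\kappa\xi)\}.$$

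The factor in braces is at least $1-2\kappa\mu>0$ and at most $1-2\kappa x\le(1+\kappa x)^{-2}$. So $x'\in(0,\mu)$, and $O$ is multiplied by at least $(1+\kappa\xi)^2(1+\kappa x)^2\ge(1+\kappa\mu)^2$. Meanwhile $x$ is multiplied by at most $(1+\kappa\mu)^2$. If $n_k$ counts the selections before step $k$, then

$$\beta_k\le P_k\le\mu O_k,\qquad P_k=\beta_0(1+\kappa\mu)^{2n_k}. \tag{B.2}$$

Almost surely $n_k/k\to p$. On this event, $L^{-1}\log P_{\lfloor s/h\rfloor}\to s\mu/\omega-1$ for every $s$, and (B.2) gives the limit of $b(s)$.

**Averages.** Since $0<b<\mu$, bounded convergence gives the limit of $\overline\beta(s)$, in $L^1(\mathbb P)$ for SGF and pathwise for SGD. Rounding $s$ down to the grid changes the average by $O(h)$. The variational description is coordinatewise soft thresholding. □

### B.2 Weak noise

We have $\langle m_i\rangle_{sL/2}=LA_i(s)$. Solving (3.1) as a stochastic exponential gives

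$$Y_i(s)=a_i\exp\{2m_i(sL/2)-LA_i(s)\}.$$

For $\theta>0$, apply Ville's inequality at level $2d/\rho$ to the $2d$ supermartingales $\exp\{\pm\theta m_i-\theta^2\langle m_i\rangle/2\}$. With probability at least $1-\rho$,

$$\Big|\frac1L\log\frac{Y_i(s)}{a_i}+A_i(s)\Big|\le\theta A_i(s)+\frac{2\ell}{\theta L}\qquad(i\le d,\ s\le S). \tag{B.3}$$

*Proof of Theorem 5.1.* Take $\theta=\sqrt{\ell/(\delta L)}$ and use $A_i\le\delta\bar VS/2$. Then (B.3) gives

$$|\log(H_{ii}Y_i/r_i)|\le L\epsilon,\qquad\epsilon=C\{1/L+\delta+\sqrt{\delta\ell/L}\}.$$

Since $H$ is diagonal, the identity $\dot z_i=Y_ie^{-L\lambda_i}$ reads

$$\frac d{ds}e^{LH_{ii}z_i}=\frac{H_{ii}Y_i}{r_i}\,\frac d{ds}e^{L(sr_i-1)}.$$

Thus $e^{LH_{ii}z_i(s)}$ is within a factor $e^{L\epsilon}$ of $1+e^{L(sr_i-1)}-e^{-L}$. This number lies between $e^{L(sr_i-1)_+}$ and $2e^{L(sr_i-1)_+}$. Hence

$$|H_{ii}z_i(s)-(sr_i-1)_+|\le\epsilon+(\log2)/L.$$

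Divide by $sH_{ii}$ and use $x_{s,i}=(r_i-1/s)_+/H_{ii}$. □

*Proof of Theorem 5.2.* At $\theta=1$, (B.3) gives (3.4) with $\Lambda=2A$ and $K=(2d/\rho)^2\max_i\max(a_i,1/a_i)$. Apply Proposition 3.1. For recovery, take $\rho=L^{-1/4}$. □

## C Proofs for signed SGD

*Proof of Theorem 6.1.* Write $g_k=g(\beta_k)$ and define

$$X_{c,k}=\prod_{j<k\wedge\tau}(1-\sigma\eta G_{j,i})\,e^{\sigma\eta g_{j,i}},\qquad k\le N.$$

Each factor is positive and has conditional mean $(1-x)e^x\le1$, where $x=\sigma\eta g_{j,i}$. So $X_c$ is a positive supermartingale. By Ville's inequality, with probability at least $1-\rho-\mathbb P(\tau<N)$, we have $\tau\ge N$ and $X_{c,k}\le2d/\rho$ for all $c,k$. Work on this event.

Let $s<S$ and $k=\lfloor s/h\rfloor<N$. Conditioning the step bound on $\mathcal F_k$ gives $\eta|g_{k,i}|\le1$ on $\{k<\tau\}$. Also,

$$L\lambda_c(s)=L+2\sigma\eta\Big\{\sum_{j<k}g_{j,i}+(s/h-k)g_{k,i}\Big\}.$$

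Together with (3.2), this yields

$$Y_c(s)=a_cX_{c,k}^2\,e^{2\sigma\eta(s/h-k)g_{k,i}}\le e^2a_c(2d/\rho)^2. \tag{C.1}$$

The two slacks of coordinate $i$ sum to $2$, so (3.2) also yields

$$Y_{(i,+)}(s)\,Y_{(i,-)}(s)=a_{(i,+)}a_{(i,-)}\,e^{-L\Lambda_c(s)}.$$

Dividing by the bound (C.1) for the opposite channel gives the lower bound in (3.4), with $K=C/\rho^2$. Apply Proposition 3.1. □

*Proof of Corollary 6.2.* Eventually $\eta G_*\le1/2$, so Theorem 6.1 applies. Since $-\log(1-x)\le2x$ on $[0,1/2]$, on $\{\tau\ge N\}$ we have

$$\Lambda_c\le\frac2L\cdot\frac Sh\cdot2\eta^2G_*^2=2S\eta G_*^2.$$

Hence $\mathcal K_\Lambda(S)=O(\eta)$. Divide (3.5) by $s\ge s_0$. □

## D The original finite-initialization remainders

This appendix is not used above. It bounds (A.1) term by term, as LAC does, and treats both models at once. Let $d'$ be the number of channels, and put

$$Z(s)=\sum_c\int_0^sq_c,\qquad\mathcal V^\uparrow(s)=\sum_c\int_0^s(\dot y_c)_+.$$

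**SGF data.** Assume nonexplosion, let $0<\theta\le1$, and work on the event (B.3), which is the event of LAC Lemma 5.2. Set

$$w_i=-\frac{\log q_i}L,\qquad\Gamma_i=(1+\theta)A_i,\qquad\varepsilon=\frac{\max_i|\log a_i|}L+\frac{2\ell}{\theta L},$$

and $U=1+\max_{i,j}(H_{ij})_+Z(S)+S\|r_-\|_\infty$.

**SGD data.** Assume $\|\beta_k\|_\infty\le B_*$ for $k\le N$ and $\eta\|G_k\|_\infty<1$ for $k<N$. With $R(x)=-\log(1-x)-x$, linearly interpolate

$$w_c(kh)=-\frac{\log q_{c,k}}L,\qquad\Gamma_c(kh)=\frac2L\sum_{j<k}R(\sigma\eta G_{j,i}),\qquad M(kh)=h\sum_{j<k}(G_j-g_j).$$

Set $\varepsilon=\max_c\sup_{s\le S}|\sigma M_i(s)-L^{-1}\log a_c|$ and $U=1+\max_{i,j}|H_{ij}|Z(S)+S\|r\|_\infty$.

In both cases let $\mathcal J(s)=\int_0^s\{\sum_c(w_c+L^{-1}\log q_c)q_c\}_+$, which vanishes for SGF.

**Proposition D.1 (LAC Theorems 5.3 and A.8).** *Define*

$$\mathcal R(s)=\frac{d's}{eL}+\mathcal J(s)+\varepsilon\{Z(s)+\mathcal V^\uparrow(s)\}+\mathcal K_{w_-}(s)+\mathcal K_\Gamma(s)+U\mathcal V^\downarrow(s).$$

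*For $0<s\le S$, we have $\frac12\|z(s)-y(s)\|_H^2\le\mathcal R(s)$ and*

$$0\le\mathcal G_s(\overline\beta(s))-\mathcal G_s(x_s)\le\frac{\mathcal R(s)}{s^2}+\frac{\|r\|_{H^{-1}}\sqrt{2\mathcal R(s)}}s.$$

*For SGF, $\mathcal K_{w_-}$ is the defect $J_\alpha^+$ of LAC. For SGD, $\mathcal K_{w_-}\le L^{-1}(\log B_{\rm ch})_+\mathcal V^\uparrow$, where $B_{\rm ch}=B_*+2\alpha\max_i(a_{(i,+)}a_{(i,-)})^{1/2}$.*

*Proof.* The definition of $U$ gives $\lambda_c\le U$. Moreover,

$$-\varepsilon\le w_c-\lambda_c\le\varepsilon+\Gamma_c.$$

For SGF, this follows from (B.3), since $w_c-\lambda_c=-L^{-1}\log Y_c$. For SGD, the logarithm of (3.2) gives $w_c-\lambda_c=\Gamma_c+\sigma M_i-L^{-1}\log a_c$ on the grid. Both sides are affine between grid points, and $\Gamma_c\ge0$.

Using $-q\log q\le1/e$, we obtain

$$\sum_c\int_0^s\lambda_cq_c\le\frac{d's}{eL}+\mathcal J(s)+\varepsilon Z(s),$$

$$-\lambda_c\dot y_c\le\{(w_c)_-+\varepsilon+\Gamma_c\}(\dot y_c)_++U(\dot y_c)_-.$$

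Integrating (A.1) proves $E\le\mathcal R$.

Next put $F_s(x)=s^2\mathcal G_s(x/s)=\frac12\|x\|_H^2-sr^\top x+\|x\|_1$. Almost everywhere,

$$\frac d{ds}F_s(z)\le\sum_c\lambda_cq_c-r^\top z,\qquad\frac d{ds}F_s(y)=\sum_c\lambda_c^*\dot y_c-r^\top y=-r^\top y.$$

Subtract and integrate. Since $\mathcal R$ is nondecreasing, $F_s(z)-F_s(y)\le\mathcal R(s)+s\|r\|_{H^{-1}}\sqrt{2\mathcal R(s)}$. Division by $s^2$ gives the upper bound on the objective gap, and optimality of $x_s$ gives the lower bound.

Finally, (3.2) gives $q_{(i,+),k}\,q_{(i,-),k}\le\alpha^2a_{(i,+)}a_{(i,-)}$. The two channels differ by at most $B_*$, so both are at most $B_{\rm ch}$. Thus $(w_c)_-\le L^{-1}(\log B_{\rm ch})_+$. □
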